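\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}[prop]{Lemma}
\newtheorem{coro}[prop]{Corollary}
\newtheorem*{claim}{Claim}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\nn}[1]{|\!|\!|#1|\!|\!|}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}

\title{\textbf{Minimal time for the approximate controllability of\\ hyperbolic Stokes equations with memory in generic domains}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the hyperbolic Stokes equations with an arbitrary $C^2$ memory kernel in a smooth bounded domain of dimension two or three. Under an explicit and generic condition on the boundary, which holds when it contains no Gevrey arc, we prove that the minimal time for approximate controllability from any open piece of the boundary is twice the inradius. One scalar control, acting in the normal direction, is enough. This time depends neither on the kernel nor on the control region, and it can be far shorter than the time that shear waves need to cross the domain. With vector controls, the same value is obtained in every smooth simply connected planar domain, while it can fail in solids of revolution. We also obtain exact controllability under the usual multiplier conditions, which answers a question of Fern\'andez-Cara, Machado and Souza.
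\end{abstract}

\section{Introduction}

Let $\Omega\subset\R^N$, with $N=2$ or $3$, be a bounded connected open set with $C^\infty$ boundary $\Gamma$ and outward unit normal $n$. We will work in the spaces
\[
H:=\{w\in L^2(\Omega)^N:\ \nabla\cdot w=0,\ w\cdot n|_\Gamma=0\},\qquad V:=H\cap H^1_0(\Omega)^N .
\]
For $T>0$, put $Q:=\Omega\times(0,T)$ and $\Sigma:=\Gamma\times(0,T)$. We write $(\cdot\,,\cdot)$ and $\|\cdot\|$ for the scalar product and norm of $L^2(\Omega)$, and $C$ for a positive constant that may change from line to line.

Throughout the paper, $K=K(t,\tau)$ is a real function of class $C^2$ on $\{0\le\tau\le t\}$ and $\gamma\subset\Gamma$ is open and non-empty. The system under study is
\begin{equation}\label{main}
\left\{\begin{array}{ll}
\displaystyle y_{tt}-\Delta y-\int_0^tK(t,\tau)\Delta y(\cdot,\tau)\,d\tau+\nabla p=0&\text{in }Q,\\
\nabla\cdot y=0&\text{in }Q,\\
y=v1_\gamma&\text{on }\Sigma,\\
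y(\cdot,0)=0,\quad y_t(\cdot,0)=0&\text{in }\Omega.
\end{array}\right.
\end{equation}
A control is \emph{admissible} if $v\in C_c^\infty(\gamma\times(0,T))^N$ and $\int_\gamma v\cdot n\,d\Gamma=0$ at all times. It is \emph{normal} if, in addition, it is everywhere parallel to $n$. We say that \eqref{main} is approximately controllable at time $T$, with a given class of controls, if the corresponding final states $(y(\cdot,T),y_t(\cdot,T))$ are dense in $V\times H$. We call $T_0\in[0,\infty]$ the \emph{minimal time} if this holds for every $T>T_0$ and for no $T<T_0$. Nothing will be asserted for $T=T_0$.

Fern\'andez-Cara, Machado and Souza \cite{FMS} proved that the parabolic counterpart of \eqref{main}, with an exponential kernel, is not null controllable. Their proof uses eigenfunctions of the Stokes operator in a ball that carry no pressure. Related negative results can be found in \cite{MMR}, and approximate controllability results for linear viscoelastic fluids in \cite{BDFG,CMRR,DF}. In \cite[Section 4]{FMS}, the authors discuss controls with few components, and they ask whether Kim's exact controllability theorem for waves with memory \cite{Kim} extends to \eqref{main}.

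For $K=0$, the control of \eqref{main} was first studied by J.-L.~Lions \cite{Lions}, using multipliers; see \cite{CS,CSS} for interior controls and damping. For scalar waves and elastic bodies with convolution kernels, Pandolfi \cite{Pan1,Pan2} showed that exact controllability is inherited from the system without memory. That approach starts from a reachable set of finite codimension, which is not available when $\gamma$ is small.

When the control region is arbitrary, the natural goal is approximate controllability, and the question is how much time it takes. For the scalar wave equation, the minimal time is twice the largest distance, measured inside $\Omega$, from a point to the control region; see \cite{LL}. The vorticity in \eqref{main} also travels at speed one, so the same answer could be expected. Indeed, the results for Maxwell fluids in \cite{BDFG} are large time results. We will show that the relevant length is instead, in general, the inradius
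\[
\rho:=\max_{x\in\overline\Omega}\dist(x,\Gamma).
\]

For $\sigma\ge1$, a \emph{Gevrey arc of order $\sigma$} is a smooth map $c:[0,1]\to\R^N$ such that $c'$ does not vanish and $|c^{(k)}|\le C^kk!^\sigma$ for all $k\ge1$. Let $\Gamma_\sigma$ be the set of points of $\Gamma$ that are not of the form $c(s)$, $0<s<1$, for any such arc contained in $\Gamma$. Our geometric condition is
\begin{equation}\label{G}\tag{G}
\Gamma_\sigma\text{ is dense in }\Gamma\text{ for some }\sigma>1.
\end{equation}
It holds for a residual set of smooth domains. Explicit examples are given in Proposition \ref{generic}.

\begin{thm}\label{thm1}
Let $K$ and $\gamma$ be as above.
\begin{enumerate}
\item[(a)] If \eqref{G} holds, the minimal time of \eqref{main} is $2\rho$, both with admissible and with normal controls.
\item[(b)] If $N=2$ and, for some $\sigma>1$, each connected component of $\Gamma$ meets $\gamma\cup\Gamma_\sigma$, the minimal time of \eqref{main} with admissible controls is $2\rho$. This applies whenever $\Omega$ is simply connected.
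\end{enumerate}
\end{thm}

Thus, the fluid in a generic closed tube can be approximately controlled from a small patch at one end in a time set by the width of the tube, whatever its length. Some assumption on $\Gamma$ is needed in (a). In a tube of revolution, the time grows at least linearly with the length and normal controls never suffice; see Section \ref{revolution}.

There is a similar result for a force acting in a non-empty open set $\omega\subset\Omega$:
\begin{equation}\label{distr}
\left\{\begin{array}{ll}
\displaystyle y_{tt}-\Delta y-\int_0^tK(t,\tau)\Delta y(\cdot,\tau)\,d\tau+\nabla p=v1_\omega,\quad \nabla\cdot y=0&\text{in }Q,\\
y=0&\text{on }\Sigma,\\
y(\cdot,0)=0,\quad y_t(\cdot,0)=0&\text{in }\Omega.
\end{array}\right.
\end{equation}

\begin{thm}\label{thm2}
If \eqref{G} holds, the minimal time of \eqref{distr} with controls in $L^2(\omega\times(0,T))^N$ is
\[
2\max_{x\in\overline\Omega}\dist(x,\omega\cup\Gamma).
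\]
\end{thm}

In other words, the whole wall behaves as a part of the control region, although the fluid is at rest on it. Our treatment of the memory term also settles the question in \cite[Section 4.4]{FMS}, with solutions understood by transposition.

\begin{thm}\label{thm3}
Let $x^0\in\R^N$ and $R_0:=\max_{\overline\Omega}|x-x^0|$. Assume that $\gamma\supset\{x\in\Gamma:(x-x^0)\cdot n>0\}$ and $T>2R_0$. Then every element of $H\times V'$ is the final state of \eqref{main} for some $v\in L^2(\gamma\times(0,T))^N$ with $v\cdot n=0$. Condition \eqref{G} is not required.
\end{thm}

These systems describe incompressible viscoelastic media. For instance, the velocity $y$ and the extra stress $\mathsf S$ of a linear Maxwell fluid satisfy, in suitable units,
\[
y_t+\nabla\pi=\nabla\cdot\mathsf S,\qquad \mathsf S_t+a\mathsf S=\nabla y+\nabla y^t,\qquad\nabla\cdot y=0 .
\]
If $y$ and $\mathsf S$ vanish initially, eliminating $\mathsf S$ and differentiating in time gives \eqref{main} with $K=-ae^{-a(t-\tau)}$.

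The proofs have two main ingredients. The first is a regularity theorem: a shear wave can be reflected without creating pressure only where the wall is made of Gevrey arcs. Stationary pressure-free solutions have been studied in thermoelasticity \cite{Daf,LZ} and in fluid-structure control \cite{LiZ,OP}. In the plane they are related to the Pompeiu problem, where they force the boundary to be analytic \cite{KN,Wil}. Here we need a statement that is local in time and valid in dimension three, where the boundary gains regularity in one direction only. We borrow three ideas: the gain of a derivative for quotients of solutions \cite{DS}, the Lagrangian approach to the analyticity of particle paths \cite{CVW}, and the use of a localized flow as a parameter \cite{EPS}.

The second ingredient is that, in every domain and for every control region, the minimal time does not depend on $K$. We prove this by transmutation, in the spirit of \cite{EZ,Mil}, using motions of a viscoelastic string that go from zero to zero.

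The first ingredient is the subject of Section \ref{sec2}. Section \ref{sec3} contains the second one and the proofs of the three theorems. Section \ref{sec4} collects examples and open questions.

\section{The pressure-free solutions of the hyperbolic Stokes system}\label{sec2}

This section deals with smooth solutions to the equations without memory,
\begin{equation}\label{free}
\varphi_{tt}-\Delta\varphi+\nabla q=0,\quad\nabla\cdot\varphi=0\quad\text{in }\Omega,\qquad\varphi=0\quad\text{on }\Gamma .
\end{equation}
For any such solution, $q$ is harmonic in $x$ and $\partial_n\varphi\cdot n=0$ on $\Gamma$.

\subsection{Regularity of the wall along the shear stress}

\begin{prop}\label{rigid}
Let $\sigma>1$, let $O\subset\R^N$ be open and let $I$ be an open interval. Assume that $(\varphi,q)$ is smooth in $(\overline\Omega\cap O)\times I$, satisfies \eqref{free} there, and that $q=0$ on $(\Gamma\cap O)\times I$. Then $\partial_n\varphi=0$ on $(\Gamma_\sigma\cap O)\times I$.
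\end{prop}

\begin{proof}
Suppose that $0\in I$ and $\partial_n\varphi(x_0,0)\ne0$ at some $x_0\in\Gamma\cap O$. We must find a Gevrey arc of order $\sigma$ in $\Gamma$ through $x_0$.

Since $\sigma>1$, there are mollifiers of Gevrey order $\sigma$ with arbitrarily small support. Convolving $(\varphi,q)$ in time with one of them and shrinking $I$, we keep all the assumptions. We also gain that, on compact sets and for each fixed $\beta$,
\begin{equation}\label{gevt}
|\partial_x^\beta\partial_t^j(\varphi,q)(x,0)|\le C^{j+1}j!^\sigma\qquad\forall j\ge0 .
\end{equation}

\smallskip\noindent\emph{Step 1: An enlarged system.}
Let $u$ solve $-\Delta u=1$ in $\Omega$, $u=0$ on $\Gamma$. Then $u>0$ in $\Omega$ and, by Hopf's lemma, $\nabla u\neq0$ on $\Gamma$. Hence $X:=\varphi/u$ is smooth up to the boundary. On $\Gamma\cap O$ we have $\nabla\varphi_l=X_l\nabla u$, so that $X\cdot\nabla u=\nabla\cdot\varphi=0$. Therefore $X$ is tangent to $\Gamma$, and $X(x_0,0)\neq0$. Set
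\[
P_{ijl}:=\partial_i\varphi_l\,\partial_ju-\partial_j\varphi_l\,\partial_iu=u\,(\partial_iX_l\,\partial_ju-\partial_jX_l\,\partial_iu).
\]
The four blocks of $w=(w_1,w_2,w_3,w_4):=(u,q,\varphi,P)$ vanish on $\Gamma\cap O$. They satisfy $\Delta u=-1$, $\Delta q=0$, $\Delta\varphi=\varphi_{tt}+\nabla q$ and
\[
\Delta P_{ijl}=\partial_t^2P_{ijl}+\partial_{il}q\,\partial_ju-\partial_{jl}q\,\partial_iu+2\sum_m(\partial_{im}\varphi_l\,\partial_{jm}u-\partial_{jm}\varphi_l\,\partial_{im}u).
\]
This system has the triangular form
\begin{equation}\label{tri}
\Delta w_b=\kappa_b\,\partial_t^2w_b+F_b(\nabla w,\nabla^2w),\qquad 1\le b\le4,
\end{equation}
where $\kappa_b\in\{0,1\}$ and $F_b$ is a polynomial that involves only the blocks $w_{b'}$ with $b'<b$.

On $\Gamma\cap O$, the second expression of $P$ gives $\partial_mP_{ijl}=\partial_mu\,(\partial_iX_l\,\partial_ju-\partial_jX_l\,\partial_iu)$. Consequently, for any tangent vector $\xi$,
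\[
X_l=\frac{\nabla u\cdot\nabla\varphi_l}{|\nabla u|^2},\qquad
\xi\cdot\nabla X_l=\frac1{|\nabla u|^4}\sum_{i,j,m}\xi_i\,\partial_ju\,\partial_mu\,\partial_mP_{ijl}.
\]
We abbreviate these identities as
\begin{equation}\label{XG}
X=G_0(\nabla w),\qquad(\xi\cdot\nabla)X=G_1(\nabla w)\,\xi,
\end{equation}
where $G_0$ and $G_1$ are polynomials in $\nabla w$ and $|\nabla u|^{-2}$. The reason for introducing $P$ is that no second derivative of $w$ appears in \eqref{XG}.

Fix a ball $B$ centered at $x_0$ with $\overline B\subset O$. Multiply $q$, $\varphi$ and $P$ by a function in $C_c^\infty(O)$ equal to $1$ near $\overline B$. Then $w$ is defined on all of $\overline\Omega$ and vanishes on $\Gamma$, and \eqref{tri}, \eqref{XG} hold in $B$. Fix $\alpha\in(0,1)$. By \eqref{gevt}, there is $C_0\geq1$ such that
\begin{equation}\label{gevw}
\|\partial_t^jw(\cdot,0)\|_{C^{2,\alpha}(\overline\Omega)}\le C_0^{j+1}j!^\sigma\qquad\forall j\ge0 .
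\end{equation}

\smallskip\noindent\emph{Step 2: Lagrangian variables.}
Let $\mathrm{Fl}_s$ be the local flow of $X(\cdot,0)$ on $\Gamma\cap B$. Choose $\chi\in C_c^\infty(\Gamma\cap B)$ equal to $1$ near $x_0$. For small $s$, put $\Psi(x,s):=\mathrm{Fl}_{s\chi(x)}(x)$, extended as the identity to the rest of $\Gamma$.

For a function $f$ on $\Gamma$, let $Ef(x):=\eta(x)f(\pi(x))$. Here $\pi$ is the nearest point projection onto $\Gamma$, and $\eta$ is smooth, equal to $1$ on $\Gamma$ and supported in a thin neighborhood of $\Gamma$. If this neighborhood is thin enough, the map
\[
\Phi(\cdot,s):=\mathrm{id}+E\big(\Psi(\cdot,s)-\mathrm{id}\big)
\]
is the identity outside a fixed compact subset of $B$. For small $s$, it is $C^1$-close to the identity and maps $\Gamma$ onto $\Gamma$. So it is a diffeomorphism of $\overline\Omega$ that preserves $\overline\Omega\cap B$.

Let $J$ be the inverse of the Jacobian matrix of $\Phi$ and set $D_i:=\sum_jJ_{ji}\partial_j$, so that $D_i(f\circ\Phi)=(\partial_if)\circ\Phi$. The function $W(x,s,t):=w(\Phi(x,s),t)$ vanishes on $\Gamma$ and, by \eqref{tri},
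\begin{equation}\label{triW}
\Delta W_b=\Big(\Delta-\sum_iD_i^2\Big)W_b+\kappa_b\,\partial_t^2W_b+F_b(DW,D^2W)\qquad\text{in }\Omega\cap B .
\end{equation}
On $\Gamma$, define $Z:=G_0(DW)|_{t=0}$ and $M:=G_1(DW)|_{t=0}$. By \eqref{XG}, $Z=X(\Psi,0)$ on $\Gamma\cap B$. The chain rule then gives
\begin{equation}\label{chain}
\partial_s\Phi=E(\chi Z),\qquad\partial_s^2\Phi=E(\chi^2MZ),\qquad\chi\,(\xi\cdot\nabla)Z=\chi M\,(\xi\cdot\nabla)\Phi,
\end{equation}
the last identity being valid on $\Gamma$ for every tangent vector $\xi$.

\smallskip\noindent\emph{Step 3: Majorants.}
Set $\varepsilon:=1/(2C_0)$. Given an integer $L\geq2$ and $r\in(0,1]$, define for smooth $f=f(x,s,t)$
\[
\nn{f}_m:=\sum_{k+j\le L}\frac{r^k\varepsilon^j}{(k+j)!^\sigma}\,\|\partial_s^k\partial_t^jf(\cdot,0,0)\|_{C^{m,\alpha}},\qquad m=0,1,2 .
\]
The H\"older norms are taken on $\overline\Omega$ or on $\Gamma$, as appropriate. Let $[f]_m$ be the part of this sum with $k\ge1$. In the rest of the proof, constants are independent of $L$ and $r$.

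Leibniz's rule and the inequality $\binom{k}{k'}\binom{j}{j'}\le\binom{k+j}{k'+j'}^\sigma$ imply the first two estimates below, and the third is immediate:
\begin{equation}\label{alg}
\nn{fg}_m\le C\nn f_m\nn g_m,\qquad[fg]_m\le C\big([f]_m\nn g_m+\nn f_m[g]_m\big),\qquad[f]_m\le r\nn{\partial_sf}_m .
\end{equation}

\begin{claim}
Let $\mathcal N(r):=[\Phi]_2+[W]_2$. There exist $\delta,C_1>0$, independent of $L$ and $r$, such that $\mathcal N(r)\le\delta$ implies $\mathcal N(r)\le C_1r$.
\end{claim}

Assume that $\mathcal N(r)\le\delta\leq1$. By \eqref{gevw}, $\nn\Phi_2+\nn W_2\le C$. At $s=0$, the Jacobian matrix of $\Phi$ is the identity, and $|DW_1|^2=|\nabla u|^2$ is bounded from below on $\Gamma$. If $\delta$ is small, both can be inverted by Neumann series, thanks to \eqref{alg}. We obtain
\[
\nn{J-\mathrm{Id}}_1=[J]_1\le C[\Phi]_2,\qquad\nn{DW}_1+\nn{D^2W}_0\le C,\qquad\nn Z_1+\nn M_1\le C .
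\]
Apply the last identity in \eqref{chain} to finitely many smooth fields $\xi$ that span the tangent spaces of $\Gamma$. It improves the bound on $Z$ to $\nn{\chi Z}_2\le C$. The other two identities now yield $\nn{\partial_s\Phi}_2+\nn{\partial_s^2\Phi}_0\le C$. In particular,
\begin{equation}\label{Phi}
[\Phi]_2+\nn{J-\mathrm{Id}}_1\le Cr .
\end{equation}

The term $\partial_t^2W$ is estimated by exchanging two derivatives in $s$ for two derivatives in $t$. From
\[
\partial_s^2W=\sum_{i,j}\partial_s\Phi_i\,\partial_s\Phi_j\,D_iD_jW+\sum_i\partial_s^2\Phi_i\,D_iW
\]
we get $\nn{\partial_s^2W}_0\le C$. For $k\ge2$, the term of index $(k,j)$ in $[\partial_t^2W]_0$ equals $(r/\varepsilon)^2$ times the term of index $(k-2,j+2)$ in $\nn{\partial_s^2W}_0$. For $k=1$, we use \eqref{gevw} and the identity $\partial_s\partial_t^{j+2}W=(\partial_s\Phi\cdot\nabla)\partial_t^{j+2}w$, valid at $s=0$. Altogether,
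\begin{equation}\label{Wtt}
[\partial_t^2W]_0\le Cr^2+Cr\sum_{j\ge0}2^{-j}(j+2)^\sigma\le Cr .
\end{equation}

For $k\ge1$, apply $\partial_s^k\partial_t^j$ to \eqref{triW}. The resulting identity holds in all of $\Omega$, because no term depends on $s$ outside $B$. We then use the Schauder estimate $\|f\|_{C^{2,\alpha}}\le C\|\Delta f\|_{C^{0,\alpha}}$, valid when $f|_\Gamma=0$, and sum over $(k,j)$. In view of \eqref{alg}--\eqref{Wtt} and the structure of $F_b$,
\[
[W_b]_2\le Cr+C\sum_{b'<b}[W_{b'}]_2 .
\]
Taking $b=1,2,3,4$ in turn gives $[W]_2\le Cr$. Together with \eqref{Phi}, this proves the claim.

\smallskip\noindent\emph{Step 4: Conclusion.}
For fixed $L$, $\mathcal N$ is a polynomial in $r$ that vanishes at $0$. By continuity, the claim gives $\mathcal N(r_0)\le\delta$ for $r_0:=\min\{1,\delta/(2C_1)\}$. Since $L$ is arbitrary,
\[
|\partial_s^k\Psi(x,0)|\le\delta\,r_0^{-k}k!^\sigma\qquad\forall x\in\Gamma,\ \forall k\ge1 .
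\]
For small $s$, the curve $c(s):=\mathrm{Fl}_s(x_0)$ satisfies $c'(s)\ne0$ and $c^{(k)}(s)=(\partial_s^k\Psi)(c(s),0)$. After an affine change of parameter, it is the required arc.
\end{proof}

\subsection{Unique continuation}

We will use the Holmgren--John theorem in the following form, which follows from \cite[Theorem 8.6.8]{Hor}. If a distribution solves the wave equation in $\R^N\times(-S,S)$ and vanishes in $O\times(-S,S)$, with $O$ open, then it vanishes in $\{\dist(x,O)+|t|<S\}$.

\begin{coro}\label{uc}
Let $(\varphi,q)$ be a smooth solution to \eqref{free} in $\overline\Omega\times(-S,S)$. Then $\varphi(\cdot,0)=0$ in each of the following cases:
\begin{enumerate}
\item[(a)] \eqref{G} holds, $S>\rho$ and, at each time, $q$ is constant on $\gamma$.
\item[(b)] The assumptions of Theorem \ref{thm1}(b) hold, $S>\rho$ and, at each time, $q$ is constant on $\gamma$ and $\partial_n\varphi=0$ on $\gamma$.
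\item[(c)] \eqref{G} holds, $S>\max_{\overline\Omega}\dist(\cdot,\omega\cup\Gamma)$ and $\varphi=0$ in $\omega\times(-S,S)$.
\end{enumerate}
\end{coro}

\begin{proof}
We first show that $q\equiv0$, after subtracting a function of time. In case (c), the harmonic field $\nabla q$ vanishes in $\omega$, hence in $\Omega$. In cases (a) and (b), we can assume that $q=0$ on $\gamma$. We also have $\partial_n\varphi=0$ on $\gamma$; in case (a) this follows from Proposition \ref{rigid} and the density of $\Gamma_\sigma$. The extension of $(\varphi,q)$ by zero therefore solves the differential equations in \eqref{free} across $\gamma$. The extended pressure is harmonic and vanishes in an open set, so $q\equiv0$.

Proposition \ref{rigid} now applies with $O=\R^N$ and gives $\partial_n\varphi=0$ on $\Gamma_\sigma$. Under \eqref{G}, we deduce that $\partial_n\varphi=0$ on $\Gamma$. In case (b), let $\zeta:=\partial_1\varphi_2-\partial_2\varphi_1$. On $\Gamma$ we have $|\zeta|=|\partial_n\varphi|$ and $(-\partial_2\zeta,\partial_1\zeta)=\Delta\varphi=\varphi_{tt}=0$. Thus, at each time, $|\partial_n\varphi|$ is constant on every component of $\Gamma$. As it vanishes on $\gamma\cup\Gamma_\sigma$, we again find $\partial_n\varphi=0$ on $\Gamma$.

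In all cases, the extension of $\varphi$ by zero solves the wave equation in $\R^N\times(-S,S)$. The Holmgren--John theorem, with $O=\R^N\setminus\overline\Omega$ or $O=\omega\cup(\R^N\setminus\overline\Omega)$, ends the proof.
\end{proof}

\subsection{Construction of domains satisfying (G)}

Fix a closed ball $\mathbb B$. Any smooth domain with closure in the interior of $\mathbb B$ can be written as $\{f<0\}$, where $f\in C^\infty(\mathbb B)$ is positive on $\partial\mathbb B$ and $\nabla f\ne0$ on $\{f=0\}$. These defining functions form an open subset of $C^\infty(\mathbb B)$. Let $i(j)\in\{1,\dots,N\}$ be congruent to $j$ modulo $N$, and consider the smooth function
\[
f_*(x):=\sum_{j\ge1}\lambda_j^{1/2-j}\sin(\lambda_jx_{i(j)}),\qquad\lambda_j:=2^{(j!)^2}.
\]

\begin{prop}\label{generic}
The functions $f\in C^\infty(\mathbb B)$ whose zero set contains no Gevrey arc, of any order, form a dense $G_\delta$ set. This set contains $f_0+\varepsilon f_*$ for every polynomial $f_0$ and every $\varepsilon\neq0$.
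\end{prop}

\begin{proof}
For each integer $m\geq 1$, consider the functions that vanish on some curve $c:[0,1]\to\mathbb B$ with $|c'|\ge1/m$ and $|c^{(k)}|\le m^kk!^m$ for all $k\geq1$. They form a closed set, by the Arzel\`a--Ascoli theorem. The union of these sets is the complement of ours. Since polynomials are dense, only the last assertion remains to be proved.

Suppose that $f_0+\varepsilon f_*$ vanishes on a Gevrey arc $c$ of order $\sigma$. Then $f_*\circ c=-\varepsilon^{-1}f_0\circ c$ is a Gevrey function. Shortening the arc, we can assume that $|c_i'|\ge\kappa>0$ for some $i$. Fa\`a di Bruno's formula gives, for $\lambda\ge1$ and any $l$,
\[
\Big|\frac{d^k}{ds^k}\sin(\lambda c_l)\Big|\le B_k\lambda^k,\qquad
\Big|\frac{d^k}{ds^k}\sin(\lambda c_l)-(\lambda c_l')^k\sin^{(k)}(\lambda c_l)\Big|\le B_k\lambda^{k-1},
\]
with $B_k:=C^kk!^{\sigma+1}$. Take $k$ large with $i(k)=i$. Then $|\sin^{(k)}(\lambda_kc_i)|=1$ somewhere on the arc. Treating separately the terms $j=k$, $j<k$ and $j>k$ of $f_*$, we get
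\[
\sup|(f_*\circ c)^{(k)}|\ge\kappa^k\lambda_k^{1/2}-(k+1)B_k\lambda_{k-1}^k .
\]
Since $\lambda_k^{1/2}=\lambda_{k-1}^{k^2/2}$, the right-hand side grows faster than any Gevrey bound. This is a contradiction.
\end{proof}

\section{The minimal time}\label{sec3}

\subsection{Reduction to scalar equations}

Let $\cK f(t):=\int_0^tK(t,\tau)f(\tau)\,d\tau$. The operator $I+\cK$ is invertible in $L^2(0,T)$. We set
\[
\cL Y:=(I+\cK)^{-1}Y'',\qquad A(t):=\exp\Big(\frac12\int_0^tK(\tau,\tau)\,d\tau\Big).
\]
Function spaces are real, and $\C$ and $\ell^2(\C)$ are regarded as real Hilbert spaces.

\begin{lemma}\label{scalar}
Let $\mu\ge1$, $\theta\in L^2(0,T)$ and $\cL Y+\mu^2Y=\theta$. Then $U:=Y'+i\mu Y$ satisfies, for $0\le t\le T$,
\[
\Big|U(t)-A(t)e^{i\mu t}\Big(U(0)+\int_0^te^{-i\mu\tau}\frac{\theta(\tau)}{A(\tau)}\,d\tau\Big)\Big|\le\frac C\mu\big(|U(0)|+\|\theta\|_{L^2(0,T)}\big),
\]
where $C$ depends only on $K$ and $T$.
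\end{lemma}

\begin{proof}
Put $k(t):=K(t,t)$ and $m:=|U(0)|+\|\theta\|_{L^2(0,T)}$. The Volterra operator $(I+\cK)^{-1}-I$ has a $C^2$ kernel $R$ with $R(t,t)=-k(t)$. Two integrations by parts in $\int_0^tR(t,\tau)Y''(\tau)\,d\tau$ lead to
\[
U'=i\mu U+\frac k2(U+\overline U)+\theta+R(t,0)Y'(0)+g,\qquad|g(t)|\le C\sup_{[0,t]}|Y|\le\frac C\mu\sup_{[0,t]}|U| .
\]
By Gronwall's lemma, $|U|\le Cm$. The function $U_1:=e^{-i\mu t}U/A$ solves
\[
U_1'=\frac k2e^{-2i\mu t}\,\overline{U_1}+\frac{e^{-i\mu t}}{A}\big(\theta+R(t,0)Y'(0)+g\big),
\]
so $\|U_1'\|_{L^1(0,T)}\le Cm$. Now integrate this equation over $(0,t)$. The contribution of $g$ is $O(m/\mu)$. The same holds for those of $\overline{U_1}$ and $R(t,0)$, after one integration by parts.
\end{proof}

For $\mu>0$, let $Y_\mu[\theta]$ be the solution to $\cL Y+\mu^2Y=\theta$ with $Y(0)=Y'(0)=0$. Put $U_\mu[\theta]:=Y_\mu[\theta]'(T)+i\mu Y_\mu[\theta](T)$. By Lemma \ref{scalar},
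\begin{equation}\label{asym}
U_\mu[\theta]=A(T)\int_0^Te^{i\mu(T-t)}\frac{\theta(t)}{A(t)}\,dt+O\big(\mu^{-1}\|\theta\|_{L^2(0,T)}\big)\qquad(\mu\ge1).
\end{equation}

Let $(e_j)$ be an orthonormal basis of $H$ made of Stokes eigenfunctions: $-\Delta e_j+\nabla q_j=\mu_j^2e_j$, $e_j\in V$. Recall that $\mu_j$ grows like a power of $j$, and that each $C^m$ norm of $(e_j,q_j)$, with $q_j$ of zero mean, is bounded by a power of $\mu_j$. We identify $(y^0,y^1)\in V\times H$ with the sequence $\big((y^1,e_j)+i\mu_j(y^0,e_j)\big)_j\in\ell^2(\C)$.

Applied to each mode, Lemma \ref{scalar} shows that \eqref{distr} is well posed in $C([0,T];V)\cap C^1([0,T];H)$ for any right-hand side in $L^2(Q)^N$. System \eqref{main} reduces to this case by subtracting the stationary Stokes solution $\tilde v$ with boundary value $v$, which produces the right-hand side $-\tilde v_{tt}$. In particular, its final state depends continuously on $v$ in the norm of $H^2_0(0,T;H^{1/2}(\Gamma)^N)$.

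We treat all the classes of controls together, by means of a space $\cU$ of spatial profiles and linear forms $b_j$ on $\cU$.
\begin{itemize}
\item For \eqref{main}, $\cU$ consists of the fields $h\in C_c^\infty(\gamma)^N$ with zero flux, or only of the normal ones, or only of the tangential ones. We set $b_j(h):=\int_\gamma h\cdot(q_jn-\partial_ne_j)\,d\Gamma$ and consider the controls $v=\theta(t)h(x)$.
\item For \eqref{distr}, $\cU:=C_c^\infty(\omega)^N$. We set $b_j(h):=(h,e_j)$ and consider the controls $v=((I+\cK)\theta)(t)\,h(x)$.
\end{itemize}
In both cases $\theta\in H_0^2(0,T)$, and Green's formula shows that $y_j:=(y,e_j)$ solves $\cL y_j+\mu_j^2y_j=b_j(h)\theta$. The span of these product controls has the same closure as the corresponding class of controls, in the norms just mentioned. Hence approximate controllability at time $T$ holds if and only if $c=0$ is the only element of $\ell^2(\C)$ such that
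\begin{equation}\label{orth}
\sum_jb_j(h)\re\big(\overline{c_j}\,U_{\mu_j}[\theta]\big)=0\qquad\forall h\in\cU,\quad\forall\theta\in H^2_0(0,T).
\end{equation}

For $S>0$, we call a real rapidly decreasing sequence $\psi=(\psi_j)$ \emph{$S$-invisible} if
\begin{equation}\label{invis}
\sum_jb_j(h)\,\psi_j\cos(\mu_js)=0\qquad\forall h\in\cU,\quad\forall s\in[-S,S].
\end{equation}
Let $S_*\in[0,\infty]$ be the supremum of those $S$ for which a nonzero $S$-invisible sequence exists, with $S_*=0$ if there are none. The kernel plays no role in this definition.

\begin{prop}\label{transfer}
In every smooth domain, for every kernel $K$ and each of the above classes of controls, the minimal time exists and equals $2S_*$.
\end{prop}

The proof occupies the next two subsections.

\subsection{Estimate from below}

Let $T<2S_*$. Choose $S>T/2$ and an $S$-invisible sequence $\psi$ with $\psi_{j_0}\ne0$ for some $j_0$. We will construct a nonzero solution to \eqref{orth}.

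Set $\nu_k:=k\pi/S$ and consider the operator $\theta\mapsto(U_{\nu_k}[\theta])_{k\ge1}$ from $L^2(0,T)$ to $\ell^2(\C)$. By \eqref{asym}, it is a compact perturbation of
\[
\theta\mapsto\Big(A(T)e^{i\nu_kT}\int_0^Te^{-i\nu_kt}\frac{\theta(t)}{A(t)}\,dt\Big)_{k\ge1}.
\]
The Fourier coefficients of positive index map $L^2(0,2S)$ onto $\ell^2(\C)$, with the constants as kernel. Since $T<2S$, the operator just displayed therefore has finite-dimensional kernel and closed range of infinite codimension. These properties are stable under compact perturbations \cite[Theorem IV.5.26]{Kato}. So there exist real sequences $(\alpha_k),(\beta_k)\in\ell^2$, not both zero, such that
\begin{equation}\label{rel}
\sum_{k\geq1}\ell_k(Y_{\nu_k}[\theta])=0\quad\forall\theta\in L^2(0,T),\qquad\text{where }\ \ell_k(Y):=\alpha_kY'(T)+\beta_k\nu_kY(T).
\end{equation}
This series converges absolutely.

Next, we extend \eqref{rel} to all frequencies. Consider the entire functions
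\[
d_k(\mu):=\frac{\mu\sin(\mu S)}{\mu^2-\nu_k^2}=(-1)^k\int_0^S\cos(\nu_ks)\cos(\mu s)\,ds,\qquad
\alpha:=\sum_k\alpha_kd_k,\qquad\beta:=\sum_k\beta_k\nu_kd_k .
\]
Both series converge locally uniformly in $\C$. For real $\mu$ we have $|d_k(\mu)|\le S$, and $|d_k(\mu)|\le2|\mu|/\nu_k^2$ when $\nu_k\ge2|\mu|$. Hence $\alpha$ and $\beta$ grow at most polynomially on $\R$. They do not both vanish identically, because $d_k(\nu_l)=(-1)^k\delta_{kl}S/2$.

Apply \eqref{rel} with $Y_\mu[\theta]$ in place of $\theta$, and use the resolvent identity
\[
(\mu^2-\nu^2)\,Y_\nu\big[Y_\mu[\theta]\big]=Y_\nu[\theta]-Y_\mu[\theta].
\]
After multiplication by $\mu\sin(\mu S)$, we obtain
\begin{equation}\label{PW}
\alpha(\mu)\,Y_\mu[\theta]'(T)+\beta(\mu)\,Y_\mu[\theta](T)=\int_0^S\zeta_\theta(s)\cos(\mu s)\,ds,
\end{equation}
where $\zeta_\theta(s):=\sum_k(-1)^k\ell_k(Y_{\nu_k}[\theta])\cos(\nu_ks)$ is continuous and independent of $\mu$. This holds for $\mu\notin\{\nu_k\}$ and, by continuity, for all $\mu>0$.

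We can assume that $(\alpha,\beta)$ does not vanish at $\mu_*:=\mu_{j_0}$. Indeed, suppose that it does. Let $\tilde\zeta$ solve $-\tilde\zeta''-\mu_*^2\tilde\zeta=\zeta_\theta$ with $\tilde\zeta(S)=\tilde\zeta'(S)=0$. Then
\[
\int_0^S\zeta_\theta(s)\cos(\mu s)\,ds=\tilde\zeta'(0)+(\mu^2-\mu_*^2)\int_0^S\tilde\zeta(s)\cos(\mu s)\,ds,
\]
and the choice $\mu=\mu_*$ gives $\tilde\zeta'(0)=0$. So the even functions $\alpha$ and $\beta$ can be divided by $\mu^2-\mu_*^2$ without changing the form of \eqref{PW}. Finitely many divisions remove the common zero.

Now $c_j:=\psi_j\big(\alpha(\mu_j)+i\beta(\mu_j)/\mu_j\big)$ defines a nonzero element of $\ell^2(\C)$. By \eqref{PW} and \eqref{invis},
\[
\sum_jb_j(h)\re\big(\overline{c_j}\,U_{\mu_j}[\theta]\big)=\int_0^S\zeta_\theta(s)\sum_jb_j(h)\psi_j\cos(\mu_js)\,ds=0 .
\]
Therefore, approximate controllability fails at time $T$.

\subsection{Estimate from above}

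Let $T>2S_*$ and fix $S\in(S_*,T/2)$. By a \emph{loop} we mean a real function $z(s,t)$ on $\R\times[0,T]$, even in $s$ and smooth in $s$ with values in $C^2([0,T])$, such that
\begin{equation}\label{loop}
z_{tt}=(I+\cK)z_{ss},\qquad z=z_t=0\quad\text{on }[-S,S]\times\{0,T\}.
\end{equation}

\begin{lemma}\label{loops}
For every sufficiently large $\mu$, there exist two loops $z^1,z^2$ such that $U_\mu[z^1(0,\cdot)]$ and $U_\mu[z^2(0,\cdot)]$ are linearly independent over $\R$.
\end{lemma}

\begin{proof}
Let $\cE$ be the space of even pairs in $(L^2\times H^{-1})(\R/4T\mathbb Z)$. For $d\in\cE$, let $z$ be the solution to $z_{tt}=(I+\cK)z_{ss}$ with initial data $d$, defined by its cosine series in $s$. Let $z^\flat$ be the corresponding solution for $K=0$. Lemma \ref{scalar} shows that $(z,z_t)-A\,(z^\flat,z_t^\flat)$ is bounded in $H^1\times L^2$ by $C\|d\|_\cE$, uniformly in $t$. Hence the operators
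\[
d\mapsto(z,z_t)(\cdot,T)-A(T)(z^\flat,z^\flat_t)(\cdot,T)\in\cE,\qquad d\mapsto z(0,\cdot)-Az^\flat(0,\cdot)\in L^2(0,T)
\]
are norm limits of their truncations to finitely many modes, and so they are compact. As $z^\flat(0,\cdot)$ is an affine function plus a Fourier series with square summable coefficients, $\Theta d:=z(0,\cdot)$ is bounded from $\cE$ to $L^2(0,T)$.

Fix $S'\in(S,T/2)$ and let $\cE_0$ be the closed subspace of pairs that vanish on $(-S',S')$. Let $\Lambda,\Lambda^\flat:\cE_0\to\cE/\cE_0$ map $d$ to the classes of the final states of $z$ and $z^\flat$, respectively.

The operator $\Lambda^\flat$ is onto. Indeed, every class has a representative supported in $(-T/2,T/2)$, modulo $4T$, whose second component has zero mean. By d'Alembert's formula, the free solution with this final state has its initial data supported in $T/2\le|s|\le3T/2$. Since $\Lambda-A(T)\Lambda^\flat$ is compact, $\Lambda$ has closed range, and
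\begin{equation}\label{closed}
\dist(d,\ker\Lambda)\le C\|\Lambda d\|_{\cE/\cE_0}\qquad\forall d\in\cE_0 .
\end{equation}

Take $\chi\in C_c^\infty(S',T-S')$ with integral $1$, and $\vartheta\in\{0,\pi/2\}$. Set $F_\mu(t):=\chi(t)\cos(\mu(t-T)+\vartheta)$. Let $d_\mu$ be the initial data of the free solution $F_\mu(t-s)+F_\mu(t+s)$, periodized in $s$. Then $d_\mu\in\cE_0$, $\Lambda^\flat d_\mu=0$, and $d_\mu\to0$ weakly as $\mu\to\infty$. By compactness, $\Lambda d_\mu\to0$. So \eqref{closed} provides $\tilde d_\mu\in\ker\Lambda$ with $\|\tilde d_\mu-d_\mu\|_\cE\to0$. By compactness again, $\Theta\tilde d_\mu-2AF_\mu\to0$ in $L^2(0,T)$. It follows from \eqref{asym} that
\[
U_\mu[\Theta\tilde d_\mu]=2A(T)\int_0^Te^{i\mu(T-t)}F_\mu(t)\,dt+o(1)=A(T)e^{i\vartheta}+o(1).
\]
For large $\mu$, the two values of $\vartheta$ thus give independent numbers. Finally, with $\mu$ fixed, convolve in $s$ with an even mollifier. This commutes with the equation. If the support of the mollifier is small enough, it produces loops and preserves the independence.
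\end{proof}

Let $z$ be any loop, $\mu>0$ and $|s|\le S$. By \eqref{loop}, $\cL z+\mu^2z=z_{ss}+\mu^2z$, that is, $z(s,\cdot)=Y_\mu[(z_{ss}+\mu^2z)(s,\cdot)]$. Evaluating at $t=T$, we find that $f(s):=U_\mu[z(s,\cdot)]$ solves $f''+\mu^2f=0$. Since $f$ is even,
\begin{equation}\label{cos}
U_\mu[z(s,\cdot)]=\cos(\mu s)\,U_\mu[z(0,\cdot)]\qquad\forall\mu>0,\quad\forall s\in[-S,S].
\end{equation}
Differentiating, we also get $\mu^{2m}|U_\mu[z(0,\cdot)]|=|U_\mu[\partial_s^{2m}z(0,\cdot)]|$. For each $m$, this is bounded as $\mu\to\infty$, by \eqref{asym}.

Assume now that $c$ satisfies \eqref{orth}, and take $\theta=z(s,\cdot)\in H_0^2(0,T)$. By \eqref{cos}, the rapidly decreasing sequence $\psi_j:=\re(\overline{c_j}\,U_{\mu_j}[z(0,\cdot)])$ is $S$-invisible. Since $S>S_*$, it vanishes. This is true for every loop, so Lemma \ref{loops} gives $c_j=0$ for all large $j$.

The sum in \eqref{orth} is therefore finite, and \eqref{orth} extends to all $\theta\in L^2(0,T)$. For $\theta\in H_0^2(0,T)$ we have $U_\mu[\cL\theta]=-\mu^2U_\mu[\theta]$. Hence $(\mu_j^2c_j)$ also satisfies \eqref{orth}. By iteration and polynomial interpolation, so does the restriction of $c$ to each set $\{j:\mu_j=\mu\}$. As $U_\mu$ maps $L^2(0,T)$ onto $\C$, we obtain
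\[
\sum_{\mu_j=\mu}b_j(h)c_j=0\qquad\forall h\in\cU .
\]
The real and imaginary parts of each restriction are then $S$-invisible, and they must vanish. Thus $c=0$, and Proposition \ref{transfer} is proved.

\subsection{Proof of Theorems \ref{thm1} and \ref{thm2}}\label{sec34}

It remains to compute $S_*$. Given a rapidly decreasing sequence $\psi$, the pair
\[
(\varphi,q)(\cdot,s):=\sum_j\psi_j\cos(\mu_js)\,(e_j,q_j)
\]
is a smooth solution to \eqref{free}, with time variable $s$. The sum in \eqref{invis} equals $\int_\gamma h\cdot(qn-\partial_n\varphi)\,d\Gamma$ for boundary controls, and $(h,\varphi)$ for distributed ones. Recall that $\partial_n\varphi$ is tangential. So $S$-invisibility means that, for all $|s|\le S$,
\begin{itemize}
\item $q$ is constant on $\gamma$, in the case of normal controls;
\item $\partial_n\varphi=0$ on $\gamma$, in the case of tangential controls;
\item both properties hold, in the case of admissible controls;
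\item $\varphi=0$ in $\omega$, in the case of distributed controls.
\end{itemize}
Let $d:=\rho$ in Theorem \ref{thm1} and $d:=\max_{\overline\Omega}\dist(\cdot,\omega\cup\Gamma)$ in Theorem \ref{thm2}. Corollary \ref{uc} gives $S_*\le d$.

Conversely, let $0<S<d$ and let $x_*$ be a point where the maximum defining $d$ is attained. Take a nonzero smooth divergence-free field $\varphi^0$ with compact support in the open ball $B(x_*,d-S)$. The solution to the wave equation in $\R^N$ with data $(\varphi^0,0)$ is divergence-free, and for $|s|\le S$ it is compactly supported in $B(x_*,d)$. It therefore solves \eqref{free} with zero pressure. By uniqueness, it coincides with the above series for $\psi_j=(\varphi^0,e_j)$. This sequence is nonzero, rapidly decreasing and $S$-invisible.

Hence $S_*=d$, and both theorems follow from Proposition \ref{transfer}.\qed

\subsection{Proof of Theorem \ref{thm3}}

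We first recall the multiplier argument for $K=0$, which goes back to \cite{Lions}. Let $(\varphi,q)$ be a smooth solution to \eqref{free}, with energy $\mathsf E:=\frac12(\|\varphi_t\|^2+\|\nabla\varphi\|^2)$ and with $q$ of zero mean. For any smooth field $m(x)$, multiplication by $(m\cdot\nabla)\varphi$ gives, with summation over $i$ and $j$,
\begin{equation}\label{mult}
\begin{aligned}
\frac12\iint_\Sigma(m\cdot n)|\partial_n\varphi|^2={}&\big[(\varphi_t,(m\cdot\nabla)\varphi)\big]_0^T+\frac12\iint_Q(\nabla\cdot m)\big(|\varphi_t|^2-|\nabla\varphi|^2\big)\\
&+\iint_Q\partial_im_j\,\big(\partial_i\varphi\cdot\partial_j\varphi-q\,\partial_j\varphi_i\big).
\end{aligned}
\end{equation}
If $\Delta g=q$ and $\partial_ng=0$, then $\|q\|^2=-(\Delta\varphi,\nabla g)=-\int_\Gamma\partial_n\varphi\cdot\nabla g\,d\Gamma$. Hence $\|q\|\le C\|\partial_n\varphi\|_{L^2(\Gamma)}$. Choosing $m=n$ on $\Gamma$ and absorbing the pressure term, we obtain $\iint_\Sigma|\partial_n\varphi|^2\le C\mathsf E$.

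For $m=x-x^0$, the pressure term vanishes and the right-hand side of \eqref{mult} equals
\[
T\mathsf E+\Big[\Big(\varphi_t,(m\cdot\nabla)\varphi+\frac{N-1}2\varphi\Big)\Big]_0^T .
\]
Since $\|(m\cdot\nabla)\varphi+\frac{N-1}2\varphi\|\le\|(m\cdot\nabla)\varphi\|\le R_0\|\nabla\varphi\|$, we arrive at
\begin{equation}\label{obs}
\frac{2(T-2R_0)}{R_0}\,\mathsf E\le\iint_{\gamma\times(0,T)}|\partial_n\varphi|^2\le C\mathsf E .
\end{equation}

For a tangential control $v\in L^2(\gamma\times(0,T))^N$, the solution by transposition has modes $y_j=Y_{\mu_j}[b_j(v)]$, where $b_j(v)$ is now a function of time. After identifying $H\times V'$ with $\ell^2(\C)$, its final state is
\[
\mathcal R_Kv:=\big(\mu_j^{-1}U_{\mu_j}[b_j(v)]\big)_j .
\]
The adjoint of $\mathcal R_0$ maps a finitely supported sequence $c$ to $-\partial_n\varphi|_{\gamma\times(0,T)}$, where $\varphi=\sum_j\mu_j^{-1}\re(\overline{c_j}e^{i\mu_j(T-t)})e_j$ has energy $\frac12|c|^2$. By \eqref{obs}, $\mathcal R_0$ is bounded and onto.

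By \eqref{asym}, the $j$-th component of $\mathcal R_Kv-\mathcal R_0(A(T)v/A)$ is bounded by $C\mu_j^{-2}\|b_j(v)\|_{L^2(0,T)}$. Let $\mathcal B$ map $f\in H$ to the normal derivative of the solution to the stationary Stokes problem with force $f$ and zero boundary data. By $H^2$ regularity, $\mathcal B:H\to L^2(\Gamma)^N$ is compact. For tangential $h$ we have $\mu_j^{-2}b_j(h)=-(\mathcal B^*h,e_j)$, whence
\[
\sum_{j>j_1}\mu_j^{-4}|b_j(h)|^2\le\varepsilon(j_1)\|h\|^2_{L^2(\gamma)},\qquad\varepsilon(j_1)\to0\ \text{ as }j_1\to\infty .
\]
Thus $\mathcal R_K$ is a compact perturbation of a surjective operator, and its range is closed.

Finally, \eqref{obs} holds on every time interval longer than $2R_0$, so $S_*\le R_0$ for tangential controls. By Proposition \ref{transfer}, the range of $\mathcal R_K$ contains a dense subset of $V\times H$. It is therefore all of $H\times V'$.\qed

\section{Additional comments and questions}\label{sec4}

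\subsection{Solids of revolution}\label{revolution}

Let $\Omega\subset\R^3$ be invariant under the rotations about the $x_3$-axis. Assume that $\gamma\subset\{x_3<0\}$ and $L:=\max_{\overline\Omega}x_3>0$. Given $0<S<L$, take a nonzero smooth field
\[
\varphi^0=f(x_1^2+x_2^2,x_3)\,(-x_2,x_1,0)
\]
with compact support in $\Omega\cap\{x_3>S\}$. Let $\varphi$ solve the vector wave equation with zero Dirichlet condition and data $(\varphi^0,0)$. By uniqueness, $\varphi$ keeps the symmetries of $\varphi^0$ under rotations about the axis and reflections in planes that contain it. So $\varphi$ remains azimuthal and axisymmetric, hence divergence-free, and it solves \eqref{free} with $q=0$.

This solution vanishes in $\{x_3<0\}$ for $|t|\le S$. By Proposition \ref{transfer} and the description of invisibility in Section \ref{sec34}, the minimal time is at least $2L$ with admissible controls, and it is infinite with normal controls. This holds for every kernel. The eigenfunctions used in \cite{FMS} are of this azimuthal type.

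In particular, the minimal time is not continuous with respect to the domain. Let $f_0:=x_1^2+x_2^2+\delta^2(x_3^2-1)$, with $0<\delta<1$, and let the control act in $\{x_3<0\}$. For the ellipsoid $\{f_0<0\}$, the minimal time is at least $2$. For the domains $\{f_0+\varepsilon f_*<0\}$ with $\varepsilon\ne0$, it tends to $2\delta$ as $\varepsilon\to0$, by Theorem \ref{thm1} and Proposition \ref{generic}.

\subsection{Stokes eigenfunctions with constant pressure}

In Proposition \ref{rigid}, the assumption $\sigma>1$ served only to obtain \eqref{gevt}. Suppose that $e$ is a Stokes eigenfunction with eigenvalue $\mu^2$ and constant pressure. Then $\varphi=\cos(\mu t)e$ satisfies \eqref{gevt} with $\sigma=1$. Moreover, $\partial_ne$ cannot vanish on an open subset of $\Gamma$, by unique continuation for the Helmholtz equation.

We conclude that, \emph{if a smooth bounded domain has a Stokes eigenfunction with constant pressure, then a dense open subset of its boundary is a union of real analytic arcs}. This is a three-dimensional counterpart of the analyticity results in \cite{KN,Wil}. It also gives an explicit condition that excludes the undamped thermoelastic modes of \cite{Daf,LZ}. Solids of revolution show that the surface itself need not be analytic.

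\subsection{Open questions}

We do not know the minimal time in a three-dimensional domain with analytic boundary and no symmetry, nor what happens at the critical time $T=2\rho$. The proof gives no bound on the cost of approximate controllability. It would be interesting to know how this cost depends on the distance from $\Omega$ to the solids of revolution. Finally, our arguments are linear, and we do not know whether nonlinear Maxwell fluids can be controlled near rest in a comparable time.

\end{document}
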